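# Approximation in Multiobjective Optimization without Common Recovery Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaire's approximation theorems for Pareto sets assume that the objectives epiconverge along common recovery sequences. We replace this hypothesis by a strictly weaker one, which bears only on differences of objective values. In any topological space it still forces limits of approximate Pareto points to be weakly efficient. In a separable metric space, under lower bounds, semicontinuity and a compactness condition, it is also necessary if this conclusion is to survive bounded Lipschitz perturbations. In that setting we compute the limit set, which lies between the supported and the weakly efficient points. For lower semicontinuous convex problems on a compact convex metrizable set, the new hypothesis is equivalent to convergence of the approximate Pareto sets under all continuous affine perturbations.

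**Key words.** Epiconvergence, ε-efficient set, multiobjective optimization, mutual recovery sequence, Pareto, variational approximation.

**AMS subject classifications (2020).** 49J45, 90C29, 90C31.

## Introduction

Let problems $P_n=(C_n,f^n)$ with $p$ objectives approximate a problem $P=(C,f)$. Lemaire [7, Theorems 2.1–2.3] assumes that each objective epiconverges and that one recovery sequence serves all objectives. He proves that limits of approximate Pareto points of $P_n$ are weakly efficient for $P$. Under compactness, every weakly efficient point is such a limit. If the $P_n$ are also closed and lower semicontinuous, every Pareto value is a limit of exact Pareto values.

Later work treats ordered vector spaces and set-valued objectives [3, 5, 11], and convex problems [8, 9]. It gives sufficient conditions, in which the values or the epigraphs of the objectives converge to those of the limit problem. Such conditions can fail when the data oscillate or concentrate, since the objectives may then compete inside every neighbourhood of a point.

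Section 1 fixes the notation and a standing assumption (A). In metric spaces, (A) follows from the hypotheses of Lemaire's second theorem. Section 2 introduces *convergence by increments*, which does not require the values to converge, and proves four results.

- Lemaire's first theorem holds for this convergence in any topological space. Under (A), it is the weakest hypothesis that gives his conclusion for all bounded Lipschitz perturbations (Theorem 2.1).
- Under (A), the limit set is given by an exact formula and contains all supported points. If $P$ is convex, approximate Pareto sets with slowly vanishing tolerances converge in Hausdorff distance, with no convexity of the $P_n$ (Theorem 2.2, Corollary 2.1).
- Under (A), and if $C$ has more than $p$ points, we characterize convergence to the whole weak Pareto set for all bounded continuous perturbations (Theorem 2.3).
- For lower semicontinuous convex problems on a compact convex metrizable set, affine perturbations already characterize convergence by increments (Theorem 2.4).

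Sections 3 and 4 give two classes of variational problems that converge by increments and need not converge in Lemaire's sense.

The idea of controlling differences is borrowed from the joint, or mutual, recovery sequences of Mielke, Roubíček and Stefanelli [10]. It is also close to lopsided convergence [6]. With this idea the sufficiency part of Theorem 2.1 is short. The main contributions are the necessity, the limit formula and the two characterizations. Theorem 2.4 is a multiobjective counterpart of Attouch's theorem on subdifferentials [2].

## 1. Approximate Efficiency and the Gap

For $z,z'\in R^p$, we write $z\geqq z'$ if $z_i\ge z_i'$ for all $i$, and $z>z'$ if all these inequalities are strict. Let $e_i$ be the unit vectors, $\mathbf 1=(1,\dots,1)$, $m(z)=\max_i z_i$ and $\Delta=\{y\geqq0;\ \sum_i y_i=1\}$.

A function $\varphi:R^p\to R$ is *topical* [13] if it is nondecreasing and $\varphi(z+t\mathbf 1)=\varphi(z)+t$. It is then 1-Lipschitz for the sup norm, and $\varphi\le\varphi(0)+m$. Examples are $m(\cdot-c)$ and $z\mapsto y\cdot z$ with $y\in\Delta$.

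A problem $P=(C,f)$ consists of a nonempty subset $C$ of a topological space $X$ and a map $f:C\to R^p$. We denote by $\bar f_i$ the extension of $f_i$ by $+\infty$. Other real functions on feasible sets are extended in the same way without change of notation. For $g:X\to R^p$, put $P+g=(C,f+g)$.

**DEFINITION 1.1.** Let $x\in C$ and $\epsilon\in R^p$. As in [7], $x\in\epsilon\text{-}E_w(P)$ if no $u\in C$ satisfies $f(x)>f(u)+\epsilon$. Likewise $x\in\epsilon\text{-}E_s(P)$ if no $u\in C$ satisfies $f(x)-f(u)-\epsilon\in R^p_+\setminus\{0\}$. For $\epsilon=0$ we write $E_w(P)$ and $E_s(P)$.

The point $x$ is *supported* if it minimizes $y\cdot f$ for some $y\in\Delta$. Its *gap* (see [14]) is
$$\gamma_P(x)=\sup_{u\in C}\min_i\,(f_i(x)-f_i(u))=-\inf_{u\in C}m(f(u)-f(x))\ge 0 .$$

If $C$ and the $f_i$ are convex, every weakly efficient point is supported, by separation. We say that $P$ has the *domination property* if each $x\in C$ admits $x'\in E_s(P)$ with $f(x')\leqq f(x)$. This holds if $X$ is compact and the $\bar f_i$ are lower semicontinuous (lsc): minimize $\sum_i f_i$ on $\{f\leqq f(x)\}$.

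**PROPOSITION 1.1.** *Let $x\in C$.*

1. *If $x\in\epsilon\text{-}E_w(P)$, then $\gamma_P(x)\le m(\epsilon)$. If $\gamma_P(x)<\min_i\epsilon_i$, then $x\in\epsilon\text{-}E_s(P)$.*
2. *If $\varphi$ is topical, then $\gamma_P(x)\le\varphi(f(x))-\inf_C\varphi\circ f$.*
3. *If $f$ is bounded below and $\eta>0$, there is $x'\in C$ with $f(x')\leqq f(x)$ and $\gamma_P(x')\le\eta$.*

*Proof.* Part 1 follows from the definitions. For part 2, if $f(u)\leqq f(x)-t\mathbf 1$, then $\varphi(f(u))\le\varphi(f(x))-t$. For part 3, take $\varphi=m(\cdot-f(x))$, choose $x'$ with $\varphi(f(x'))\le\min\{0,\inf\varphi\circ f+\eta\}$, and use part 2. □

From now on $P_n=(C_n,f^n)$ and $P=(C,f)$ are problems in $X$, and $(n_k)$ denotes a strictly increasing sequence of indices.

**DEFINITION 1.2.** The set $S^+(g)$ consists of the limits of sequences $x_k\in C_{n_k}$ with $\gamma_{P_{n_k}+g}(x_k)\to0$. The set $S^-(g)$ consists of the limits of such sequences with $n_k=k$.

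By Proposition 1.1(1), the conclusions of Lemaire's first two theorems are $S^+(0)\subset E_w(P)$ and $E_w(P)\subset S^-(0)$.

Let $\mathcal G$ be the space of bounded continuous maps $X\to R^p$. **Assumption (A)** means that $(X,d)$ is a separable metric space and that the following hold.

- **(A1)** Each $f^n$ is bounded below. The $\bar f_i$ are lsc and bounded below.
- **(A2)** Every sequence $x_k\in C_{n_k}$ with $\gamma_{P_{n_k}}(x_k)$ bounded has a convergent subsequence.

Adding $g\in\mathcal G$ changes gaps by a bounded amount, so it preserves (A).

**PROPOSITION 1.2.** *Assume (A) and let $g\in\mathcal G$.*

1. *A point belongs to $S^-(g)$ iff it belongs to the set $S^+(g)$ of every subsequence of $(P_n)$.*
2. *There are $t_n>0$, $t_n\to0$, with the following property. If $\epsilon^n\to0$ and $\epsilon^n\geqq t_n\mathbf 1$, then both $\epsilon^n\text{-}E_s(P_n+g)$ and $\epsilon^n\text{-}E_w(P_n+g)$ have Painlevé–Kuratowski lower limit $S^-(g)$ and upper limit $S^+(g)$.*
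3. *If $S^-(g)=S^+(g)$, the convergence in part 2 holds in Hausdorff distance.*

*Proof.* Put $\delta_n(x)=\inf_{u\in C_n}[d(u,x)+\gamma_{P_n+g}(u)]$. Then $S^-(g)=\{\lim\delta_n=0\}$ and $S^+(g)=\{\liminf\delta_n=0\}$, which proves part 1.

Choose countable dense subsets of $S^-(g)$ and $S^+(g)$. To a chosen point $x$ of $S^-(g)$ attach the null sequence $\delta_n(x)$. To a chosen point of $S^+(g)$ attach a null subsequence of $\delta_n(x)$, completed by zeros. Some positive null sequence $t_n$ eventually exceeds each of these countably many sequences. If $\delta_n(x)<t_n$, Proposition 1.1(1) gives a point of $\epsilon^n\text{-}E_s(P_n+g)$ within $t_n$ of $x$. Lower and upper limits are closed, so they contain $S^-(g)$ and $S^+(g)$ respectively. The opposite inclusions also follow from Proposition 1.1(1).

For part 3, call the sets $A_n$ and their limit $S$. By (A2), every sequence $x_k\in A_{n_k}$ has a cluster point in $S$. Hence $\sup_{A_n}d(\cdot,S)\to0$. Also $S$ is compact, since any $s_k\in S$ lie within $1/k$ of such a sequence. The convergence $d(\cdot,A_n)\to0$ is therefore uniform on $S$. □

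We use three standard facts on scalar epiconvergence in a separable metric space [4, Chapters 7 and 8]. Call $x_k$ *asymptotically minimizing* if $F_k(x_k)-\inf F_k\to0$.

- **(E1)** Every sequence of extended real functions has an epiconvergent subsequence.
- **(E2)** A sequence epiconverges to $F$ if every subsequence has a further subsequence that does.
- **(E3)** Let $F_k$ epiconverge to a proper function $F$, with each $\inf F_k$ finite. Suppose that asymptotically minimizing sequences are relatively compact. Then $\inf F_k\to\min F$, and their cluster points minimize $F$. Every recovery sequence of a minimizer is asymptotically minimizing.

## 2. Main Convergence Results

**DEFINITION 2.1.** The sequence $P_n$ *converges by increments* to $P$, written $P_n\rightsquigarrow P$, if the following holds. Whenever $x_k\in C_{n_k}$, $x_k\to x\in X$ and $x'\in C$, there are $x_k'\in C_{n_k}$ with $x_k'\to x'$ and
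$$\liminf_k\,[f_i^{n_k}(x_k)-f_i^{n_k}(x_k')]\ \ge\ \bar f_i(x)-f_i(x'),\qquad i=1,\dots,p. \tag{1}$$

**REMARK 2.1.**

1. Lemaire's convergence, denoted here by (L), has two requirements. First, $\liminf\bar f_i^n(x_n)\ge\bar f_i(x)$ for all $i$ whenever $x_n\to x$. Second, each $x'\in C$ is the limit of one sequence $x_n'\in C_n$ with $\limsup f_i^n(x_n')\le f_i(x')$ for all $i$. Subtracting gives (1), so (L) implies $P_n\rightsquigarrow P$.

2. Suppose (L) holds in a metric space and the $C_n$ lie in a relatively compact set. Replace $X$ by the closure of that set. The epilimits $\bar f_i$ are lsc, and the first requirement bounds $f^n$ below for large $n$. So (A) holds after discarding finitely many terms.

3. Convergence by increments is unaffected by subtracting vectors $c^n$ from $f^n$. It is also unaffected by adding a sequentially continuous $g$ to all the problems.

4. In a metric space, $P_n\rightsquigarrow P$ is equivalent to the following condition. Let $x_k,x,x'$ be as in Definition 2.1, let $V$ be an open neighbourhood of $x'$, and let $v\in R^p$ satisfy $v<\bar f(x)-f(x')$. Then, for some $k$,
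$$\text{there is } x_k'\in C_{n_k}\cap V\ \text{ with }\ f^{n_k}(x_k')+v\leqq f^{n_k}(x_k). \tag{2}$$
Indeed, applying the condition to subsequences gives (2) for all large $k$. A diagonal choice over $V$ and $v$ then gives (1).

5. Suppose some translates $(C_n,f^n-c^n)$ converge in the sense (L), to any limit. A common recovery sequence $x_n$ then satisfies
$$\limsup_n\,[f_i^n(x_n)-f_i^n(u_n)]\le0 \tag{3}$$
for every $i$ and every sequence $u_n\in C_n$ with the same limit. We use (3) to rule out (L) in examples.

The next notion records the trade-offs that remain available near a point in the limit.

**DEFINITION 2.2.** A topical function $\varphi$ is a *profile* of $(P_{n_k})$, with *centres* $c^k\in R^p$, if for every $z\in R^p$ the functions $m(f^{n_k}-c^k+z)$ epiconverge to $\varphi(f+z)$. We denote by $\Phi$ the set of profiles of all subsequences of $(P_n)$.

Under (L), $m$ is a profile of the whole sequence, with centres $0$.

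**PROPOSITION 2.1.** *Assume (A) and $P_n\rightsquigarrow P$.*

1. *If $\inf_{C_{n_k}}m(f^{n_k}-c^k)$ is bounded in $k$, some subsequence has a profile with the corresponding centres $c^k$.*
2. *Let $\varphi$ be a profile with centres $c^k$, and let $g\in\mathcal G$. Then $F_k=m(f^{n_k}+g-c^k)$ epiconverges to $\varphi\circ(f+g)$, and (E3) applies.*

*Proof.* 1. By (E1) and a diagonal extraction, we may assume that $m(f^{n_k}-c^k+z)$ epiconverges to some $G(\cdot,z)$ for every rational $z$. These functions are 1-Lipschitz in $z$, so the same holds for every $z$.

The lower bound on the infima gives $G>-\infty$. For each $x$, the function $G(x,\cdot)$ is either topical or identically $+\infty$. Approximate minimizers have bounded gap by Proposition 1.1(2), so they cluster by (A2). Hence $G(x_0,\cdot)$ is finite for some $x_0\in X$.

Suppose $G(x,z)<\infty$, and let $x'\in C$. Apply (1) to a recovery sequence for $G(x,z)$. This gives
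$$G(x',z+v)\le G(x,z)\qquad\text{for all } v<\bar f(x)-f(x'). \tag{4}$$
If $x\notin C$, taking $v=t\mathbf 1$ with $t\to\infty$ gives $G(x',z)=-\infty$, which is impossible. Thus $G=+\infty$ off $C$, and $x_0\in C$. By (4), $G$ is finite on $C\times R^p$.

Let $v$ increase to $f(x)-f(x')$ in (4), and then exchange $x$ and $x'$. We obtain
$$G(x',z+f(x)-f(x'))=G(x,z),\qquad x,x'\in C .$$
Therefore $G(x,z)=\varphi(f(x)+z)$ on $C$, where $\varphi(w)=G(x_0,w-f(x_0))$.

2. If $x_k\in C_{n_k}$ and $x_k\to x$, then $F_k(x_k)$ differs from $m(f^{n_k}(x_k)-c^k+g(x))$ by at most $\|g(x_k)-g(x)\|_\infty$. This proves epiconvergence. The infima are finite by (A1). Asymptotically minimizing sequences have vanishing gap for $P_{n_k}+g$, so they are relatively compact by (A2). □

The first theorem weakens the hypothesis of [7, Theorem 2.1] and supplies a converse.

**THEOREM 2.1.**

1. *Let $X$ be any topological space. If $P_n\rightsquigarrow P$, then $S^+(g)\subset E_w(P+g)$ for every sequentially continuous $g$. In particular, if $\epsilon^k\to0$, $x_k\in\epsilon^k\text{-}E_w(P_{n_k})$ and $x_k\to x$, then $x\in E_w(P)$.*
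2. *Assume (A). If $S^+(g)\subset E_w(P+g)$ for every bounded Lipschitz $g$, then $P_n\rightsquigarrow P$.*

*Proof.* 1. By Remark 2.1(3) we may take $g=0$. Let $x_k\to x$ with $\gamma_{P_{n_k}}(x_k)\to0$, and let $x'\in C$. With $x_k'$ as in (1),
$$\min_i\,[\bar f_i(x)-f_i(x')]\le\liminf_k\min_i\,[f_i^{n_k}(x_k)-f_i^{n_k}(x_k')]\le0 .$$
Hence $x\in C$, and no $x'\in C$ strictly dominates $x$.

2. We verify (2). If $x=x'$, then $v<0$ and $x_k'=x_k$ works for large $k$. Otherwise choose $v'$ with $v<v'<\bar f(x)-f(x')$. By (A1), there is $r\in(0,d(x,x')/3)$ such that the open balls of radius $r$ satisfy
$$B(x',r)\subset V,\qquad \bar f>f(x')+v'\ \text{ on }B(x,r).$$
Let $\theta:X\to[0,1]$ be Lipschitz, equal to $0$ on $B(x,r)$ and to $1$ on $B(x',r)$. Put
$$g(u)=\theta(u)\,v'+M\min\{1,\ d(u,\{x,x'\})/r\}\,\mathbf 1,\qquad M>0 .$$

We have $(f+g)(x')=f(x')+v'$. So $x'$ strictly dominates every feasible point of $B(x,r)$ in the problem $P+g$. Since $f$ is bounded below, for large $M$ it also strictly dominates every feasible point outside the two balls. Fix such an $M$. Then $E_w(P+g)\subset B(x',r)$.

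Proposition 1.1(3) gives $x_k'\in C_{n_k}$ with
$$(f^{n_k}+g)(x_k')\leqq(f^{n_k}+g)(x_k),\qquad\gamma_{P_{n_k}+g}(x_k')\le1/k .$$
By (A2), a subsequence of $x_k'$ converges to a point of $S^+(g)\subset B(x',r)$. Along it, eventually $x_k'\in B(x',r)\subset V$, and so $g(x_k')\geqq v'$. Since $g(x_k)\to0$ and $v<v'$, (2) follows. □

The second theorem identifies the limit set. One family $\Phi$ serves for all perturbations.

**THEOREM 2.2.** *Assume (A) and $P_n\rightsquigarrow P$. For every $g\in\mathcal G$,*
$$S^+(g)=\bigcup_{\varphi\in\Phi}\operatorname{Argmin}_C\ \varphi\circ(f+g), \tag{5}$$
*and*
$$\{\text{supported points of }P+g\}\subset S^-(g)\subset S^+(g)\subset E_w(P+g). \tag{6}$$

*Proof.* Let $x_k\to x$ with $\gamma_{P_{n_k}+g}(x_k)\to0$, and put $c^k=(f^{n_k}+g)(x_k)$. The functions $F_k$ of Proposition 2.1 satisfy $F_k(x_k)=0$ and $\inf F_k\to0$. Since $g$ is bounded, Proposition 2.1(1) gives a profile $\varphi$ of a subsequence. By (E3), $x$ minimizes $\varphi\circ(f+g)$.

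Conversely, let $x$ minimize $\varphi\circ(f+g)$ with $\varphi\in\Phi$. By (E3), a recovery sequence for $x$ is asymptotically minimizing. Its gap tends to $0$ by Proposition 1.1(2). This proves (5).

In (6) only the first inclusion remains, and we may take $g=0$. Let $\bar x$ minimize $y\cdot f$ with $y\in\Delta$, and fix a subsequence $(n_k)$. Choose $1/k$-minimizers $x_k$ of $y\cdot f^{n_k}$. Their gaps are at most $1/k$. After extraction they converge to some $x$, and $x\in C$ by Theorem 2.1.

By (1), there are $x_k'\to\bar x$ with
$$\liminf_k\ y\cdot[f^{n_k}(x_k)-f^{n_k}(x_k')]\ge y\cdot[f(x)-f(\bar x)]\ge0 .$$
So $x_k'$ is also asymptotically minimizing for $y\cdot f^{n_k}$, and its gap tends to $0$. Proposition 1.2(1) gives $\bar x\in S^-(0)$. □

**COROLLARY 2.1.** *Assume (A) and $P_n\rightsquigarrow P$, and suppose that every point of $E_w(P)$ is supported, as when $P$ is convex. There are $t_n\to0$ such that, whenever $\epsilon^n\to0$ and $\epsilon^n\geqq t_n\mathbf 1$, both $\epsilon^n\text{-}E_s(P_n)$ and $\epsilon^n\text{-}E_w(P_n)$ converge to $E_w(P)$ in Hausdorff distance.*

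*Proof.* Combine (6) and Proposition 1.2. □

The third theorem determines when the unsupported points are recovered too. In metric spaces it contains [7, Theorems 2.2 and 2.3].

**THEOREM 2.3.** *Assume (A), and consider the following statements.*

- (a) *$P_n\rightsquigarrow P$, and $m$ is a profile of the whole sequence, with some centres $c^n$.*
- (b) *$S^-(g)=S^+(g)=E_w(P+g)$ for every $g\in\mathcal G$.*

*Then (a) implies (b). If $C$ has more than $p$ points, (b) implies (a).*

*Moreover, suppose (a) holds and each $P_n$ has the domination property. For every $\bar x\in E_s(P)$ there is a relatively compact sequence $\bar x_n\in E_s(P_n)$ with $f^n(\bar x_n)-c^n\to f(\bar x)$. All its cluster points lie in $f^{-1}(f(\bar x))$.*

*Proof.* Assume (a). Let $x\in E_w(P+g)$ and $w=(f+g)(x)$. Then $x$ minimizes $m\circ(f+g-w)$. Proposition 2.1(2), applied to $g-w$, gives an asymptotically minimizing sequence converging to $x$. Hence $x\in S^-(g)$, and (b) follows from Theorem 2.1.

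For the last assertion, put $w=f(\bar x)$. Choose $x_n\to\bar x$ with $m(f^n(x_n)-c^n-w)\to0$, and then $\bar x_n\in E_s(P_n)$ with $f^n(\bar x_n)\leqq f^n(x_n)$. The vectors $w^n=f^n(\bar x_n)-c^n$ satisfy $\limsup w_i^n\le w_i$ for all $i$. The sequence $\bar x_n$ is relatively compact by (A2). If $\bar x_{n_k}\to x$, then
$$m(\bar f(x)+z)\le\liminf_k m(w^{n_k}+z)\qquad\text{for all }z .$$
Taking $z=-w$ gives $x\in C$ and $f(x)\leqq w$, so $f(x)=w$. Taking $z=-w-(\mathbf 1-e_i)$ then gives $\liminf_k w_i^{n_k}\ge w_i$. This applies to every convergent subsequence, so $w^n\to w$.

Now assume (b), and let $x_0,\dots,x_p$ be distinct points of $C$. Theorem 2.1(2) gives $P_n\rightsquigarrow P$.

In a metric space, a continuous function can be inserted between an upper semicontinuous function and a larger lsc one [15]. Apply this to the function equal to $f_i$ on $\{x_0,\dots,x_p\}$ and to $\inf f_i$ elsewhere, and to $\min\{\bar f_i,\max_j f_i(x_j)\}$. We get $\ell\in\mathcal G$ with $\ell\leqq\bar f$ and $\ell(x_j)=f(x_j)$ for all $j$.

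Choose continuous $\theta_1,\dots,\theta_p:X\to[0,1]$ with $\theta_i(x_i)=1$, whose closed supports are disjoint and do not contain $x_0$. For integers $N\ge1$, put
$$g^N=-\ell-N\sum_{i=1}^p\theta_i\,(\mathbf 1-e_i).$$
At every point of $C$, some component of $f+g^N$ is nonnegative. Also
$$(f+g^N)(x_0)=0,\qquad (f+g^N)(x_i)=-N(\mathbf 1-e_i)\quad(1\le i\le p).$$
Thus $x_0\in E_w(P+g^N)=S^-(g^N)$ for every $N$. A diagonal choice gives $N(n)\to\infty$ and $u_n\in C_n$ with $u_n\to x_0$ and $\gamma_{P_n+g^{N(n)}}(u_n)\to0$.

Fix $N$. For large $n$ we have $g^{N(n)}\leqq g^N$ everywhere, and both maps equal $-\ell$ at $u_n$. Therefore $\gamma_{P_n+g^N}(u_n)\to0$. Put $c^n=f^n(u_n)-\ell(u_n)$, which does not depend on $N$. The functions $m(f^n+g^N-c^n)$ eventually vanish at $u_n$, and their infima tend to $0$.

By Proposition 2.1, every subsequence has a further subsequence with a profile $\varphi$ for these centres. Moreover, for every $N$, the point $x_0$ minimizes $\varphi\circ(f+g^N)$ with value $0$. Hence
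$$\varphi(0)=0,\qquad\varphi(-N(\mathbf 1-e_i))\ge0\quad\text{for all }N,\ i .$$
For any $z$ we have $z-z_i\mathbf 1\geqq-N(\mathbf 1-e_i)$ when $N$ is large, so $\varphi(z)\ge z_i$. Thus $\varphi\ge m$. Since $\varphi\le\varphi(0)+m$, we get $\varphi=m$. Now (E2) gives (a). □

**REMARK 2.2.** The following examples show that convergence by increments is strictly weaker than (L), and that the lower bound in (6) is sharp.

Let $p\ge2$, and let $(C_0,f)$ be a problem with lsc $\bar f_i$ on a compact metric space $X_0$. Let $B$ be the closed Euclidean unit ball of $R^p$, and $X=X_0\times B$. Given nonempty compact sets $K_n\subset R^p$, choose $\lambda_n>0$ with $\lambda_nK_n\subset B/n$. Put
$$C_n=C_0\times\lambda_nK_n,\qquad f^n(x,w)=f(x)+w/\lambda_n,\qquad P=(C_0\times\{0\},f).$$
Then (A) holds. Keeping the second variable unchanged in (1) shows that $P_n\rightsquigarrow P$.

1. Let $K_n=s_nB$ with $s_n\ge1$. By (3), a common recovery sequence would asymptotically minimize every coordinate on $s_nB$, which is impossible. So no translates satisfy (L). These problems are convex if $(C_0,f)$ is.

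2. Suppose also that $s_n\to\infty$. The profiles are locally uniform limits of functions
$$\varphi_k(z)=\min_{b\in s_{n_k}B}m(z+b-c^k)=\max_{y\in\Delta}\,[y\cdot(z-c^k)-s_{n_k}|y|].$$
Let $y^k$ be the maximizer for $z=0$. The Euclidean norm is strongly convex on $\Delta$, so $\varphi_k(z)-\varphi_k(0)-y^k\cdot z=O(|z|^2/s_{n_k})$. Every profile is therefore affine. By (5) and (6), $S^-(g)$ and $S^+(g)$ consist exactly of the supported points.

3. Let $p=2$ and $K_n=\{0,(n,-n)\}$. Condition (a) of Theorem 2.3 holds with $c^n=0$, while (3) again excludes (L) for all translates.

We turn to convex problems, where affine perturbations and exact Pareto points are enough for the converse.

**THEOREM 2.4.** *Let $X$ be a compact convex metrizable subset of a Hausdorff locally convex space. Let all $\bar f_i^n$ and $\bar f_i$ be convex and lsc. The following statements are equivalent.*

1. *$P_n\rightsquigarrow P$.*
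2. *$S^-(g)=S^+(g)=E_w(P+g)$ for every continuous affine $g:X\to R^p$.*
3. *For every such $g$, all cluster points of sequences $x_n\in E_s(P_n+g)$ belong to $E_w(P+g)$.*
4. *Whenever $y^n\to y$ in $\Delta$, the functions $h_n=y^n\cdot f^n-\min y^n\cdot f^n$ epiconverge to $h=y\cdot f-\min y\cdot f$.*

*Proof.* Assumption (A) holds, and each $P_n+g$ has the domination property. So 1 implies 2 by (6), and 2 clearly implies 3.

*3 implies 4.* By (E1) and (E2), it suffices to show that the epilimit $\tilde h$ of any epiconvergent subsequence $h_{n_k}$ equals $h$. This limit is convex and lsc, and $\min\tilde h=0$.

Let $\mathcal A$ be the separable Banach space of continuous affine real functions on $X$, with the sup norm. For $\xi\in\mathcal A$, put
$$\tilde H(\xi)=\min_X(\tilde h+\xi),\qquad H(\xi)=\min_X(h+\xi).$$
Both functions are concave and 1-Lipschitz. By Mazur's theorem, a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense set [12, Theorem 1.20].

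Fix a point $\xi$ of differentiability of $\tilde H$. Evaluation at any minimizer of $\tilde h+\xi$ is a supergradient of $\tilde H$ at $\xi$. Since $\mathcal A$ separates points, this minimizer is unique. Call it $x$.

We claim that
$$x\in E_w(P+g)\quad\text{for every continuous affine }g\text{ with }y\cdot g=\xi. \tag{7}$$
Indeed, $y^{n_k}\cdot g\to\xi$ uniformly, so $h_{n_k}+y^{n_k}\cdot g$ epiconverges to $\tilde h+\xi$. By the domination property, each of these functions has a minimizer in $E_s(P_{n_k}+g)$. These minimizers converge to $x$ by (E3), and statement 3 gives (7).

Taking $g=\xi\mathbf 1$ in (7) shows that $x\in C$. Let $x'\in C\setminus\{x\}$. Choose $\eta\in\mathcal A$ with $\eta(x)=0$ and $\eta(x')=1$, and put
$$w=f(x')-f(x),\qquad g=\xi\mathbf 1+\eta\,((y\cdot w)\mathbf 1-w).$$
Then $y\cdot g=\xi$, and
$$(f+g)(x')-(f+g)(x)=[(h+\xi)(x')-(h+\xi)(x)]\,\mathbf 1 .$$
By (7), the bracket is nonnegative. So $x$ also minimizes $h+\xi$.

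Thus $\tilde h+\xi$ and $h+\xi$ have a common minimizer for a dense set of $\xi$. By compactness and lower semicontinuity, they have one for every $\xi\in\mathcal A$. The concave Lipschitz functions $t\mapsto\tilde H(t\xi)$ and $t\mapsto H(t\xi)$ therefore share a supergradient at every real $t$. Their derivatives agree almost everywhere, and both functions vanish at $0$. Hence $\tilde H=H$. A proper convex lsc function is the supremum of its continuous affine minorants, so $\tilde h=h$.

*4 implies 1.* Suppose (2) fails for all $k$. Shrinking $V$, we may assume that it is convex. The convex set $f^{n_k}(C_{n_k}\cap V)+R^p_+$ does not meet $f^{n_k}(x_k)-v-R^p_+$. By separation there is $y^{n_k}\in\Delta$ such that
$$y^{n_k}\cdot(f^{n_k}(u)+v)\ge y^{n_k}\cdot f^{n_k}(x_k)\qquad\text{for all }u\in C_{n_k}\cap V .$$
If $C_{n_k}\cap V$ is empty, any weight will do. Extract so that $y^{n_k}\to y$, and set $y^n=y$ at the other indices. By statement 4 there is a recovery sequence for $h(x')$, and it eventually lies in $C_n\cap V$. Inserting it for $u$ and passing to the limit gives
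$$h(x')+y\cdot v\ge h(x).$$
This contradicts $v<\bar f(x)-f(x')$. □

**COROLLARY 2.2.** *In Theorem 2.4, suppose also that the $f_i$ are strictly convex on $C$. Then $P_n\rightsquigarrow P$ iff $E_s(P_n+g)\to E_s(P+g)$ in Hausdorff distance for every continuous affine $g$.*

*Proof.* The stated convergence implies statement 3. Conversely, let $P_n\rightsquigarrow P$. Each $x\in E_w(P+g)$ is the unique minimizer of some $y\cdot(f+g)$ with $y\in\Delta$. In particular $E_w(P+g)=E_s(P+g)$. By statement 4 and (E3), minimizers of $y\cdot(f^n+g)$ chosen in $E_s(P_n+g)$ converge to $x$. Statement 3 and compactness complete the proof. □

## 3. Application to Concentrated Constraints

Let $\Omega\subset R^\nu$ be a bounded open set containing $0$, and let $1<q<\nu$. Put $X=L^q(\Omega;R^s)$, $C=W_0^{1,q}(\Omega;R^s)$ and
$$f_i(u)=\int_\Omega W_i(t,\nabla u)\,dt .$$
The $W_i$ are Carathéodory functions, quasiconvex in the gradient in Morrey's sense, with
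$$a|\xi|^q\le W_i(t,\xi)\le b(1+|\xi|^q),\qquad a>0 .$$
Their integrals over any open subset of $\Omega$ are sequentially weakly lsc in $W^{1,q}$ [1].

Write $B_r$ for the open ball of radius $r$ about $0$, and let $\rho_n\to0$ with $B_{\rho_n}\subset\Omega$. Choose *arbitrary* sets $A_n\subset W^{1,q}(B_{\rho_n};R^s)$ and maps $J^n:A_n\to R^p$, subject to
$$J_i^n(u)\ge a\int_{B_{\rho_n}}|\nabla u|^q\,dt-b .$$
Define
$$C_n=\{u\in C;\ u|_{B_{\rho_n}}\in A_n\},\qquad f_i^n(u)=\int_{\Omega\setminus B_{\rho_n}}W_i(t,\nabla u)\,dt+J_i^n(u|_{B_{\rho_n}}).$$
This allows nonconvex or discrete constraints inside the small ball, as well as their penalization.

**PROPOSITION 3.1.** *Suppose there are $u_n^0\in C_n$ with $f^n(u_n^0)$ bounded above. Then (A) holds and $P_n\rightsquigarrow P$. If the $W_i(t,\cdot)$ are convex, the approximate Pareto sets converge to $E_w(P)$ as in Corollary 2.1.*

*Proof.* We have $f_i^n(u)\ge a\|\nabla u\|_q^q-b$ for every $i$. Coercivity and weak lower semicontinuity give (A1). If a sequence has bounded gap, comparison with $u_n^0$ bounds one objective at each index. Its gradients are then bounded in $L^q$, and Rellich's theorem gives (A2).

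We verify (2) for $u_k\to u$ and $u'\in C$. Suppose first that a subsequence has bounded gradients. Along a further subsequence, $u_k\to u\in C$ weakly in $W^{1,q}$, and $|\nabla u_k|^q\,dt$ converges weakly-* to a finite measure $\mu$ on $\bar\Omega$.

For small $r$, take a smooth $\theta$ with values in $[0,1]$, equal to $1$ on $B_r$, supported in $B_{2r}$, and with $|\nabla\theta|\le2/r$. Put
$$u_k'=\theta u_k+(1-\theta)u' .$$
For large $k$, the functions $u_k'$ and $u_k$ agree on $B_r\supset B_{\rho_{n_k}}$. Hence $u_k'\in C_{n_k}$, and the terms $J^{n_k}$ cancel in the difference of the values. Lower semicontinuity outside $\bar B_{2r}$ and the growth bounds on the annulus give
$$\liminf_k\,[f_i^{n_k}(u_k)-f_i^{n_k}(u_k')]\ge\int_{\Omega\setminus B_{2r}}[W_i(t,\nabla u)-W_i(t,\nabla u')]\,dt-c\,R(r).$$
Here $c$ does not depend on $r$, and
$$R(r)=r^\nu+\mu(\bar B_{2r}\setminus\{0\})+\int_{B_{2r}}|\nabla u'|^q\,dt+r^{-q}\int_{B_{2r}}|u-u'|^q\,dt .$$
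By Hölder's inequality, the last term is at most a constant times $\|u-u'\|^q_{L^{q^*}(B_{2r})}$, where $q^*=\nu q/(\nu-q)$. Sobolev's embedding then shows that $R(r)\to0$. Also $u_k'\to u'+\theta(u-u')$ in $X$, and this limit lies in $V$ for small $r$. So (2) holds for small $r$ and large $k$.

In the remaining case $\|\nabla u_k\|_q\to\infty$, and every $f_i^{n_k}(u_k)$ tends to $+\infty$. Apply the first case to a convergent subsequence of $u^0_{n_k}$. It gives points of $C_{n_k}\cap V$ whose values are bounded above, and (2) follows. □

**REMARK 3.1.** Condition (L) can fail here even for quadratic problems. Take $p=q=2$, $s=1$, $W_i=|\xi|^2$ and $C_n=C$. Choose $w_n\in C_c^\infty(B_{\rho_n})$ with $\|\nabla w_n\|_2=1$, and put
$$f_i^n(u)=\|\nabla u-(-1)^i\nabla w_n\|_2^2 .$$
Then $w_n\to0$ in $X$. At any $u$, adding one of $\pm w_n/2$ lowers one of the two objectives by at least $3/4$. So (3) fails for every convergent sequence.

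## 4. Application to Galerkin Approximation

Let $X$ be a Hilbert space with its weak topology. Let $V_n$ be closed subspaces whose orthogonal projections $\Pi_n$ converge strongly to the identity. Let the $a_i$ be bounded symmetric bilinear forms, not necessarily positive. Suppose that the bounded linear functionals $\ell_i^n$ converge only *weakly* to $\ell_i$. Put $C_n=V_n$, $C=X$ and
$$f_i^n(x)=a_i(x,x)-2\ell_i^n(x),\qquad f_i(x)=a_i(x,x)-2\ell_i(x).$$

**PROPOSITION 4.1.** *We have $P_n\rightsquigarrow P$. Consequently $S^+(g)\subset E_w(P+g)$ for every weakly sequentially continuous $g$, convex or not.*

*Proof.* We use the translation argument familiar from quadratic rate-independent systems (compare [10]). Given $x_k\to x$ weakly and $x'\in X$, put $w=x'-x$, $w_k=\Pi_{n_k}w$ and $x_k'=x_k+w_k$. Then $x_k'\to x'$ weakly. Since $w_k\to w$ strongly,
$$f_i^{n_k}(x_k')-f_i^{n_k}(x_k)=2a_i(x_k,w_k)+a_i(w_k,w_k)-2\ell_i^{n_k}(w_k)\ \to\ f_i(x')-f_i(x).$$
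This gives (1), and Theorem 2.1(1) applies. □

**REMARK 4.1.** Take $p=2$, $V_n=X$, $a_i=\langle\cdot,\cdot\rangle$ and $\ell_i^n=(-1)^i\langle w_n,\cdot\rangle$, with $(w_n)$ orthonormal. The argument of Remark 3.1 shows that no translates satisfy (L).

## 5. Conclusion

Limits of approximate Pareto points can be controlled without common recovery sequences and without convergence of the objective values. Convergence by increments is sufficient in every topological space. Under (A), it is necessary for stability under bounded Lipschitz perturbations.

Under (A), the limit set is determined by the profiles of the sequence. Supported points are always recovered. Unsupported points may all be lost, and Theorem 2.3 gives the condition that prevents this. In the compact convex setting of Theorem 2.4, convergence by increments is exactly what convergence of the approximate Pareto sets under affine perturbations requires. The converse and recovery statements use metrizability, and we make no claim about them in general topological spaces.
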